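# Tensor Decomposition of Projective Clustering Ensembles: Selecting Input Clusters Gives an Asymptotically Optimal Ratio Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract** A projective clustering ensemble describes each cluster by a rank-one objects × features matrix. Gullo, Domeniconi and Tagarelli suggested going beyond their metacluster-based consensus methods by decomposing the ensemble as a third-order tensor. We determine the worst-case guarantee available to this approach when the tensor is fitted by a CP decomposition with $K$ real components, where $K$ is part of the input.

Known results on volume sampling give ratio $K+1$ for the squared Frobenius loss by merely selecting $K$ input clusters. We show that selection also gives ratio $K+O(\sqrt K)$ for the Tanimoto loss. Our main result is an almost matching lower bound that allows arbitrary components: for both losses and every fixed $\delta\in(0,1/2)$, approximation within $K-K^{1/2+\delta}$ is NP-hard. This holds for ensembles of two soft clusterings with $K$ clusters each. For ensembles of hard clusterings with $K$ clusters each, the bound persists under the Frobenius loss, whereas the Tanimoto loss admits ratio $9/4$.

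**Keywords** Clustering ensembles · Projective clustering · Tensor decomposition · Hardness of approximation · Tanimoto distance

## 1 Introduction

High-dimensional data are hard to cluster because different groups may be visible in different features, and because different runs of an algorithm may disagree. *Projective clustering* addresses the first difficulty by attaching feature weights to every cluster (Domeniconi et al. 2007). *Clustering ensembles* address the second by merging many clusterings into a consensus (Strehl and Ghosh 2002; Gionis et al. 2007).

*Projective clustering ensembles* (PCE) combine the two (Gullo et al. 2009, 2013). In the metacluster-based formulations of Gullo et al. (2011, 2015), every cluster is a rank-one matrix, and clusters are compared by the Tanimoto distance. Gullo et al. (2015) give an NP-hardness result and a heuristic, and they close by proposing another route. Objects, features and clusters can index the three modes of a tensor, whose decomposition should induce a consensus. We ask what this route can guarantee for the standard CANDECOMP/PARAFAC (CP) model (Kolda and Bader 2009).

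For general tensors, rank-$K$ approximation has no finite polynomial-time ratio unless P = NP, because tensor rank is NP-hard (Håstad 1990; Hillar and Lim 2013). The guarantees of Song et al. (2019) therefore use extra components or time exponential in $K$. This obstruction disappears for ensemble tensors. Their slices have rank one, so their rank is the dimension of the span of the slices.

Moreover, any $K$ slices form a feasible set of components, and volume sampling selects slices with ratio $K+1$ (Deshpande et al. 2006; Deshpande and Rademacher 2010; Guruswami and Sinop 2012). Biagioni et al. (2015) similarly shorten a CP decomposition by selecting some of its terms. Selection is known to lose a factor $K+1$ against the singular value decomposition (Deshpande et al. 2006), and the best selection is hard to find (Çivril 2014; Shitov 2021). These results do not limit a tensor method, which may move the input clusters or create new ones.

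**Contributions** We show that this freedom hardly improves the worst-case ratio attainable in polynomial time.

- For the squared Frobenius loss and for the Tanimoto loss, approximating the best $K$-component fit within $K-K^{1/2+\delta}$ is NP-hard, for every fixed $\delta\in(0,1/2)$ and with $K$ part of the input (Theorem 1). Two soft clusterings suffice. Their slices are multiples of only $K+1$ matrices, so the best selection is trivial to find on these instances.
- For the Tanimoto loss we give a selection algorithm with ratio $K+1+\frac32\sqrt{K+1}$ (Theorem 2). Hence, unless P = NP, the optimal ratio is $(1+o(1))K$ for both losses.
- On hard clusterings with $K$ clusters each, the two losses separate. The lower bound persists for the Frobenius loss, while the Tanimoto loss admits ratio $9/4$ (Proposition 2).

To our knowledge, no superconstant hardness of approximation was known for CP approximation of tensors with rank-one slices.

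**Organization of the paper** Section 2 recalls metacluster-based PCE, and Sect. 3 formalizes the tensor approach. Section 4 presents the lower bound and the algorithms. Section 5 concludes. The proofs are in the Appendix.

## 2 Metacluster-based PCE

Let $\mathcal D$ be a set of objects and $\mathcal F$ a set of features. Vectors are columns, and matrices carry the Frobenius inner product and norm.

A *projective cluster* $C$ consists of a nonzero membership vector $\Gamma_C\in[0,1]^{\mathcal D}$ and a probability vector $\Delta_C$ on $\mathcal F$. Its *projective matrix* is $X_C=\Gamma_C\Delta_C^{T}$. A *solution* is a family of projective clusters whose membership vectors sum to the all-ones vector. It is *hard* if all memberships are 0 or 1, and *soft* in general. It is *unweighted* if every $\Delta_C$ is uniform on its support. An *ensemble* $\mathcal E$ is a family of solutions with rational entries. We write $X_1,\dots,X_N$ for the projective matrices of all its clusters.

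The Tanimoto distance is
$$T(X,Y)=1-\frac{\langle X,Y\rangle}{\|X\|^2+\|Y\|^2-\langle X,Y\rangle}.$$
The CB-PCE ENHANCED problem of Gullo et al. (2015) asks for a solution with $K$ clusters and a set of links between its clusters and the input clusters. Every input cluster needs a link, and every output cluster needs a link to every input solution. The total Tanimoto length of the links is minimized.

**Limitations of metacluster-based PCE** A link compares an input cluster with one output cluster at a time. An input cluster that is exactly a sum of several output clusters is therefore still charged. The tensor approach replaces links by linear combinations.

## 3 Tensor-based PCE

Gullo et al. (2015) do not fix an objective for the tensor approach, so we formalize it here. The *ensemble tensor* has slices $X_1,\dots,X_N$. It differs from the tensor of Jia et al. (2021), which is built from co-association matrices.

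Call a space of matrices *$K$-generated* if it is spanned by at most $K$ real rank-one matrices. A tensor has CP rank at most $K$ exactly when its slices lie in a $K$-generated space. The generators play the role of consensus clusters, and the coefficients play the role of links. Put $T(X,L)=\min_{Y\in L}T(X,Y)$ and define
$$\Phi_F(L)=\sum_{j=1}^N \operatorname{dist}(X_j,L)^2,\qquad \Phi_T(L)=\sum_{j=1}^N T(X_j,L).$$

**Problem 1** (CP-PCE) Given an ensemble $\mathcal E$, an integer $K>0$ and a loss $\Phi\in\{\Phi_F,\Phi_T\}$, minimize $\Phi(L)$ over all $K$-generated spaces $L$.

We write OPT for the infimum, since best low-rank tensor approximations need not exist in general (de Silva and Lim 2008). With $\Phi_F$, Problem 1 is least-squares CP approximation. With $\Phi_T$, it is a relaxation of CB-PCE ENHANCED: the span of a consensus costs no more than its links.

The following proposition compares the Tanimoto loss with the normalized squared distance $s(X,L)=\operatorname{dist}(X,L)^2/\|X\|^2$.

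**Proposition 1** *For every $X\ne0$ and every subspace $L$, the value $s=s(X,L)$ satisfies*
$$T(X,L)\le s\le \min\{9/8,\ 1+s/4\}\cdot T(X,L).$$

## 4 Approximability of CP-PCE

**Theorem 1** *Fix $\delta\in(0,1/2)$. Given $\mathcal E$, $K$ and a rational $\theta>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}\le\theta\qquad\text{from}\qquad \mathrm{OPT}>(K-K^{1/2+\delta})\,\theta$$
*in each of the following settings.*

*(a) The loss is $\Phi_F$ or $\Phi_T$, and $\mathcal E$ consists of two soft unweighted solutions with exactly $K$ clusters each. In the first alternative, moreover, the span of a valid solution with $K$ clusters has loss at most $\theta$.*

*(b) The loss is $\Phi_F$, and all solutions in $\mathcal E$ are hard and unweighted, with exactly $K$ clusters each.*

In setting (a), the bound therefore applies whether or not the components are required to form a projective clustering.

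### 4.1 The reduction

We start with the source of the gap.

*Example 1* Suppose that $K+1$ rank-one matrices have a signed sum $E$ of small norm. The span of any $K$ of them represents the last one with squared error at most $\|E\|^2$. Shifting each matrix by $\pm E/(K+1)$ also puts them in a $K$-dimensional space, at total cost only $\|E\|^2/(K+1)$. This second space need not be $K$-generated.

Nearly dependent families are the usual bad examples for selection (cf. Deshpande et al. 2006). We build one in which a $K$-generated space can spread the error if and only if a given exact cover instance is solvable.

Two ingredients are standard. Rank-one matrices in a linear space can encode NP-hard problems (Buss et al. 1999), and Boolean variables can be enforced by equating the diagonal of a matrix with its first column (Lovász and Schrijver 1991). Here the space must also be spanned by *known* rank-one matrices, and must contain no others when there is no cover. This is the uniqueness condition of Jiang and Sidiropoulos (2004), and we need a form of it that survives perturbation.

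**States** An instance of EXACT COVER BY 3-SETS has a universe $U$ of size $3\kappa$ and a family of triples in $U$. Deciding whether some of the triples partition $U$ is NP-complete (Garey and Johnson 1979).

Form a set $I$ of *items*, each with a set $U_k\subseteq U$. Every triple is an item. There are also $\kappa+1$ *marked* items: two items $+$ and $-$ with $U_+=U_-=U$, and $\kappa-1$ dummies with empty sets.

We define 0/1 vectors $\alpha$ and $z^k$, $k\in I$, coordinate by coordinate. In a coordinate of kind $(\beta,A)$, the vector $\alpha$ has value $\beta$, and $z^k$ has value 1 exactly when $k\in A$. The coordinates are:

- (S1) for each item $k$, a coordinate $\pi(k)$, of kind $(1,\{k\})$ if $k$ is marked and $(0,\{k\})$ otherwise;
- (S2) for each $u\in U$, two coordinates of kinds $(0,I_u)$ and $(1,I_u)$, where $I_u=\{k:u\in U_k\}$;
- (S3) a coordinate $\pi_*$ of kind $(1,\{+,-\})$;
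- (S4) for each of the $\omega$ coordinates $(\beta,A)$ listed so far, a coordinate of kind $(1-\beta,I\setminus A)$;
- (S5) $\omega-2$ coordinates of kind $(1,\emptyset)$.

There are $n=3\omega-2$ coordinates. Each $z^k$ has $\omega$ ones, and $\alpha$ has $2\omega-2$ ones. Call $\lambda\in\mathbb R^I$ *admissible* if
$$\sum_k\lambda_k=0\qquad\text{and}\qquad z(\lambda):=\alpha+\sum_k\lambda_kz^k\in\{0,1\}^n .$$

**Lemma 1** *If there is no exact cover, only $\lambda=0$ is admissible. Otherwise there are admissible vectors $\lambda^+,\lambda^-\in\{0,\pm1\}^I$ whose values on the items $(+,-)$ are $(-1,0)$ and $(0,-1)$, respectively.*

**Points** Put
$$m=(4n)^{\lceil1/\delta\rceil},\qquad K=m^2+2m|I|+\binom n2-1,\qquad \varepsilon=K^{-c_0}.$$
We write $O^*(t)$ for a quantity of norm at most $K^{c}t$, where $c$ is an absolute constant independent of $c_0$. Only finitely many such constants occur, and the integer $c_0$ is fixed last, large enough.

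Let $f^0=0\in\mathbb R^m$, and let $f^i=e_i+e_{i+1}$ for $1\le i\le m$, with indices modulo $m$. For $z\in\{0,1\}^n$ and $0\le i,j\le m$, define
$$[z;i,j]=\big(1,\ z,\ f^i,\ f^j,\ \varepsilon\,\mathbb I[i=1],\ \varepsilon\,\mathbb I[j=1]\big)\in\mathbb R^d,\qquad d=n+2m+3 .$$
The first coordinate has index $0$. The next three blocks, denoted $z,f,f'$, are the *Boolean* coordinates. The last two coordinates are denoted $p$ and $q$. The set $V$ consists of:

- *grid points* $g_{ij}=[\alpha;i,j]$, for $1\le i,j\le m$;
- *line points* $\ell_{ki}=[z^k;i,0]$ and $\ell'_{ki}=[z^k;0,i]$, for $k\in I$ and $1\le i\le m$;
- *base points* $b_{aa'}=[e_a+e_{a'};0,0]$, for unordered pairs of distinct $a,a'\in\{1,\dots,n\}$.

Thus $|V|=K+1$. For any vector $v$, write $Z_v=vv^T$.

Split $[z;i,j]=\hat z+r_i+c_j$. Here $\hat z$ carries the entries $(1,z)$, the vector $r_i$ carries the $f$ and $p$ entries, and $c_j$ carries the $f'$ and $q$ entries. Since $m$ is even,
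$$\sum_{i=1}^m(-1)^i=0,\qquad \sum_{i=1}^m(-1)^ir_i=-\varepsilon e_p,\qquad \sum_{j=1}^m(-1)^jc_j=-\varepsilon e_q .$$
In the following sum, all terms that do not depend on both $i$ and $j$ cancel, which leaves
$$\sum_{i,j=1}^m(-1)^{i+j}Z_{g_{ij}}=E:=\varepsilon^2\big(e_pe_q^T+e_qe_p^T\big). \tag{1}$$

**Lemma 2** *(i) Let $V^\circ=V\setminus\{g_{11}\}$. If $M=\sum_{v\in V^\circ}\gamma_vZ_v$, then $\gamma=O^*(\|M\|/\varepsilon)$.*

*(ii) If there is no exact cover, the Boolean parts of the points of $V$ are exactly the 0/1 solutions of a system of equations of degree at most two. Its coefficients are multiples of $1/4$ of size $O^*(1)$.*

Suppose that an exact cover exists. Let $\lambda^{ij}$ be $\lambda^+$ if $i+j$ is even and $\lambda^-$ otherwise, and put $g^*_{ij}=[z(\lambda^{ij});i,j]$. Let $b^*$ be the base point on the coordinates $\pi(+)$ and $\pi_*$. Obtain $V^*$ from $V$ by deleting $b^*$ and replacing each $g_{ij}$ by $g^*_{ij}$. Then $|V^*|=K$.

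**Lemma 3** *If an exact cover exists, the space $L^*=\operatorname{span}\{Z_v:v\in V^*\}$ contains $Z_{b^*}+E/m^2$, every $Z_{g_{ij}}-(-1)^{i+j}E/m^2$, and $Z_v$ for all other $v\in V$.*

Without a cover, a single slice must bear almost the whole error, however the components are chosen.

**Lemma 4** *If there is no exact cover, every $K$-generated space $L\subseteq\mathbb R^{d\times d}$ satisfies*
$$\max_{v\in V}\operatorname{dist}(Z_v,L)\ge(1-O^*(\varepsilon))\,\|E\| .$$

These lemmas give a gap of about $m^2$. The proof of Theorem 1 realizes the matrices $Z_v$ as projective clusters.

The construction also limits what an unfolding of the tensor reveals, with no complexity assumption. Let $\tau$ be the minimum of $\Phi_F$ over all subspaces of dimension at most $K$. This is the squared error of the truncated singular value decomposition of the cluster-mode unfolding.

**Corollary 1** *For every $\delta\in(0,1/2)$ and for arbitrarily large $K$, some ensemble of two soft solutions has $\mathrm{OPT}>(K-K^{1/2+\delta})\,\tau$ under the loss $\Phi_F$.*

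### 4.2 Selection algorithms

Let $\mathbb S_k$ denote the $k$-th elementary symmetric polynomial. We use the following result of Deshpande et al. (2006) and Deshpande and Rademacher (2010), in the form given by Guruswami and Sinop (2012, Sect. 1.2).

**Fact 1** *Let $y_1,\dots,y_N$ span more than $K$ dimensions, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_jy_jy_j^T$. A deterministic polynomial-time procedure* select *finds $K$ of these vectors whose span $L$ satisfies*
$$\sum_j\operatorname{dist}(y_j,L)^2\le(K+1)\frac{\mathbb S_{K+1}(\sigma)}{\mathbb S_K(\sigma)}\le(K+1)\sum_{i>K}\sigma_i .$$

The sum $\sum_{i>K}\sigma_i$ is the least total squared distance to any subspace of dimension at most $K$. Fact 1 thus gives ratio $K+1$ for $\Phi_F$. With Proposition 1 it gives ratio $\frac98(K+1)$ for $\Phi_T$. Algorithm 1 removes the factor $9/8$ by lowering the weight of clusters that might be far from a good subspace.

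**Algorithm 1** Selection for the Tanimoto loss

**Input:** projective matrices $X_1,\dots,X_N$; an integer $K$.
**Output:** a space spanned by at most $K$ of them.

1. If the $X_j$ span at most $K$ dimensions, return their span.
2. Set $x_j\leftarrow\operatorname{vec}(X_j)/\|X_j\|$ and $B\leftarrow\sum_jx_jx_j^T$.
3. Set $\rho\leftarrow\mathbb S_{K+1}(\sigma)/\mathbb S_K(\sigma)$, where $\sigma$ is the spectrum of $B$.
4. Set $\xi_j\leftarrow x_j^T(\mathrm{Id}+B/\rho)^{-1}x_j$ for all $j$.
5. Set $L_1\leftarrow\textit{select}\big((x_j)_j\big)$ and $L_2\leftarrow\textit{select}\big((x_j/\sqrt{1+\xi_j})_j\big)$.
6. Return the $L\in\{L_1,L_2\}$ with the smaller value of $\sum_js(X_j,L)$.

**Theorem 2** *For every ensemble and every $K$, Algorithm 1 returns a space $L$ with*
$$\Phi_T(L)\le\Big(K+1+\tfrac32\sqrt{K+1}\Big)\,\mathrm{OPT}.$$

On hard ensembles one can do much better, using the familiar idea of returning the best input clustering (Gionis et al. 2007).

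**Proposition 2** *Suppose that all solutions in $\mathcal E$ are hard and have exactly $K$ clusters. Among their spans, let $L$ minimize $\sum_js(X_j,L)$. Then $\Phi_T(L)\le\frac94\mathrm{OPT}$.*

### 4.3 Computational analysis

The procedure *select* uses conditional expectations, which depend only on the matrices $y_jy_j^T$. These matrices are rational in all our applications, and $\rho$ is read from the characteristic polynomial of $B$. The algorithms therefore run in polynomial time in exact arithmetic. Table 1 collects the bounds.

**Table 1** Approximation ratios for CP-PCE

| Input solutions | Loss | Polynomial time | NP-hard |
|---|---|---|---|
| soft | $\Phi_F$ | $K+1$ (Fact 1) | $K-K^{1/2+\delta}$ |
| soft | $\Phi_T$ | $K+1+\frac32\sqrt{K+1}$ | $K-K^{1/2+\delta}$ |
| hard, $K$ clusters each | $\Phi_F$ | $K+1$ (Fact 1) | $K-K^{1/2+\delta}$ |
| hard, $K$ clusters each | $\Phi_T$ | $9/4$ | not studied |

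## 5 Conclusion

Rank-one slices make an ensemble tensor easier to approximate than a general tensor. Unless P = NP, however, no polynomial-time CP method with $K$ components has an asymptotically better worst-case ratio than selecting $K$ input clusters, under either loss.

The result has definite limits. It concerns Problem 1 and does not by itself give a lower bound for CB-PCE ENHANCED. It needs $K$ to grow. It also concerns relative error, since the losses in the hard instances are inverse-polynomially small. We leave open whether the threshold for $\Phi_F$ is exactly $K+1$, and how it falls when a few extra components are allowed.

## Appendix: Proofs

### A.1 Proofs of Sect. 3

**Proof of Proposition 1** The distance $T$ is invariant under a common scaling, so assume $\|X\|=1$. If $Y$ has norm $r>0$ and cosine $c'$ with $X$, then
$$1-T(X,Y)=\frac{c'}{r+1/r-c'}.$$
This increases with $c'$, and for $c'\ge0$ it is largest at $r=1$. Put $c=\sqrt{1-s}$, the norm of the projection of $X$ onto $L$. Then $T(X,L)=1-c/(2-c)$, where for $c=0$ we may take $Y=0$. Hence
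$$s=T(X,L)\,\big(1+c(1-c)/2\big).$$
Finally, $0\le c(1-c)\le1/4$ and $c(1-c)\le(1+c)(1-c)/2=s/2$. ∎

### A.2 Proofs of the lower bound

**Proof of Lemma 1** Assume $\sum_k\lambda_k=0$. The coordinates (S1)–(S3) of $z(\lambda)$ are Boolean exactly when:

- $\lambda_k\in\{0,1\}$ for triples, and $\lambda_k\in\{-1,0\}$ for marked items;
- $\sum_{k\in I_u}\lambda_k=0$ for every $u\in U$;
- $\lambda_++\lambda_-\in\{-1,0\}$.

The coordinates (S4) are the complements of these, and the coordinates (S5) equal 1, so they add no condition.

If $\lambda_++\lambda_-=-1$, the triples with $\lambda_k=1$ form an exact cover. If $\lambda_++\lambda_-=0$, then $\lambda$ vanishes on $+$, on $-$ and on all triples. The zero sum then makes it vanish on the dummies.

Given an exact cover, assign $1$ to its $\kappa$ triples, $-1$ to the dummies and to one of the items $+,-$, and $0$ to the rest. This gives $\lambda^+$ and $\lambda^-$. ∎

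**Proof of Lemma 2** Define the linear forms
$$h=\tfrac12\sum_af_a,\quad h'=\tfrac12\sum_af'_a,\quad \mu_k=z_{\pi(k)}-\alpha_{\pi(k)}h',\quad \mu'_k=z_{\pi(k)}-\alpha_{\pi(k)}h .$$
At $[z;i,j]$ we have $h=\mathbb I[i\neq0]$ and $h'=\mathbb I[j\ne0]$. Both $\mu$ and $\mu'$ vanish at grid points. Also $\mu=e_k$ at $\ell_{ki}$, and $\mu'=e_k$ at $\ell'_{ki}$.

(i) Let $w_1=p/\varepsilon$, and let $w_a=f_a-w_{a-1}$ for $2\le a\le m$. At $[z;i,j]$ we have $w_a=\mathbb I[i=a]$. Define $w'_a$ in the same way from $q$ and $f'$. Consider the quadratic forms
$$P_{g_{ij}}=w_iw'_j,\qquad P_{\ell_{ki}}=w_i\mu_k,\qquad P_{\ell'_{kj}}=w'_j\mu'_k,$$
$$P_{b_{aa'}}=z_az_{a'}-\sum_{v\text{ not a base point}}z_a(v)\,z_{a'}(v)\,P_v .$$
Each $P_v$ equals 1 at $v$ and 0 at the other points of $V$.

The monomials $p^2$ and $q^2$ do not occur in these forms. The monomial $pq$ vanishes on $V^\circ$, so we may delete it. All remaining coefficients are $O^*(1/\varepsilon)$. A quadratic form $P$ defines a linear functional on matrices that sends $Z_u$ to $P(u)$. Applied to $M$, the functional of $P_v$ returns $\gamma_v$, which proves (i).

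(ii) Take the equations below, together with their images under the exchange $(f,h,\mu)\leftrightarrow(f',h',\mu')$:
$$f_af_{a'}=0\quad(a'\notin\{a-1,a,a+1\}),\qquad f_a(1-f_{a-1}-f_{a+1})=0, \tag{2}$$
$$\sum_az_a=2+(\omega-2)(h+h'), \tag{3}$$
$$h\cdot\Big(z-h'\alpha-\sum_k\mu_kz^k\Big)=0,\qquad h\cdot\Big(h'+\sum_k\mu_k-1\Big)=0 . \tag{4}$$
All points of $V$ satisfy them, and their coefficients are as claimed.

Consider a 0/1 solution. By (2), the support of $f$ is empty or is an edge of the $m$-cycle. Thus $f=f^i$ for some $i$, and likewise $f'=f^j$. There are three cases.

- If $h=h'=0$, then (3) gives a base point.
- If $h=1$ and $h'=0$, the $\mu_k$ are Boolean, and by (4) they sum to 1. Then (4) gives $z=z^k$ for some $k$. The case $h=0$, $h'=1$ is symmetric.
- If $h=h'=1$, then (4) says that $\mu$ is admissible and $z=z(\mu)$. Lemma 1 gives $z=\alpha$. ∎

**Proof of Lemma 3** Fix $i,j$, and write $\lambda=\lambda^{ij}$ and $z=z(\lambda)$. We have $\sum_k\lambda_k=0$ and $\hat z-\hat\alpha=\sum_k\lambda_k\hat z^k$. All terms involving $r_i$ or $c_j$ therefore cancel in
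$$R:=Z_{g^*_{ij}}-Z_{g_{ij}}-\sum_k\lambda_k\big(Z_{\ell_{ki}}+Z_{\ell'_{kj}}\big)=Z_{\hat z}-Z_{\hat\alpha}-2\sum_k\lambda_kZ_{\hat z^k}. \tag{5}$$

Regard $R$ as a matrix indexed by $0,1,\dots,n$. It is symmetric, and $R_{aa}=R_{a0}$ for all $a$. Let $\psi=(-2,1,\dots,1)$. Then $\psi^T\hat z^k=\omega-2$ and $\psi^T\hat z=\psi^T\hat\alpha=2(\omega-2)$. Hence
$$R\psi=2(\omega-2)\Big(\hat z-\hat\alpha-\sum_k\lambda_k\hat z^k\Big)=0 .$$

The matrices of base points have the same three properties, and so does
$$R'=R-\sum_{1\le a<a'\le n}R_{aa'}Z_{b_{aa'}}.$$
We have $R'_{aa'}=0$ for distinct $a,a'\ge1$. For $a\ge1$, row $a$ of $R'\psi=0$ gives $R'_{aa}=2R'_{a0}$, so both entries vanish. Row $0$ then gives $R'_{00}=0$. Thus $R'=0$.

So $R$ is a combination of the matrices of base points, and the coefficient of $Z_{b^*}$ is $R_{\pi(+),\pi_*}$. By (5), this coefficient is $0-1+2=1$ for $\lambda^+$, and $0-1-0=-1$ for $\lambda^-$. It follows from (5) that
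$$Z_{g_{ij}}+(-1)^{i+j}Z_{b^*}\in L^* . \tag{6}$$
Multiply (6) by $(-1)^{i+j}$ and sum over $i,j$. By (1), $E+m^2Z_{b^*}\in L^*$. Together with (6), this proves the claims for $b^*$ and the grid points. The other points of $V$ belong to $V^*$. ∎

**Proof of Lemma 4** Let $Y_v$ be the projection of $Z_v$ onto $L$. Since $\|E\|=\sqrt2\,\varepsilon^2$, we may assume that $\|Y_v-Z_v\|\le2\varepsilon^2$ for all $v\in V$.

*Step 1: approximate equations for $L$.* Let $M=\sum_{v\in V^\circ}\gamma_vY_v$. It differs from $\sum_{v\in V^\circ}\gamma_vZ_v$ by $O^*(\varepsilon^2\|\gamma\|)$. Lemma 2(i) gives $\|\gamma\|=O^*(\|M\|/\varepsilon+\varepsilon\|\gamma\|)$, and hence $\gamma=O^*(\|M\|/\varepsilon)$. In particular, the $K$ matrices $Y_v$, $v\in V^\circ$, are independent. They form a basis of $L$.

Call a linear functional $\varphi$ a *test* if it has norm $O^*(1)$ and $|\varphi(Z_v)|\le\varepsilon^2$ for all $v\in V$. A test has $\varphi(Y_v)=O^*(\varepsilon^2)$. By the bound on $\gamma$,
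$$\varphi(M)=O^*(\varepsilon\|M\|)\qquad\text{for all }M\in L. \tag{7}$$
The following functionals are tests:

- (T1) $M_{aa'}-M_{a'a}$, for all $a,a'$;
- (T2) $M_{aa}-M_{a0}$, for Boolean $a$;
- (T3) $M_{aa'}$, for $a,a'\in\{p,q\}$;
- (T4) $M_{p0}-\varepsilon M_{f_1f_2}$ and $M_{q0}-\varepsilon M_{f'_1f'_2}$;
- (T5) the functionals of the equations in Lemma 2(ii), homogenized with coordinate $0$.

For (T4), note that $f_1f_2=\mathbb I[i=1]$ at $[z;i,j]$.

*Step 2: every rank-one matrix in $L$ is close to a multiple of some $Z_v$.* Let $M\in L$ have rank one. Scale it so that its largest entry in absolute value is $M_{aa'}=1$. By (T1),
$$|M_{aa}|\ge|M_{aa}M_{a'a'}|=|M_{aa'}M_{a'a}|\ge1-O^*(\varepsilon).$$
By (T3), $a\notin\{p,q\}$. If $a$ is Boolean, then (T1) and (T2) give
$$|M_{00}|\ge|M_{00}M_{aa}|=|M_{a0}M_{0a}|\ge1-O^*(\varepsilon).$$
If $a=0$, we already have this bound. We can therefore rescale $M$ to the *normal form* $xy^T$ with $x_0=y_0=1$, whose entries are at most 2 in absolute value.

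Now (T1) gives $y=x+O^*(\varepsilon)$, and (T4) gives $x_p,x_q=O^*(\varepsilon)$. For Boolean $a$, (T2) gives $x_a^2-x_a=O^*(\varepsilon)$, so $x_a$ is within $O^*(\varepsilon)$ of 0 or 1.

Round these coordinates. By (T5), the rounded vector satisfies each equation of Lemma 2(ii) up to $O^*(\varepsilon)$. The errors are multiples of $1/4$, so they vanish. Thus $x,y=v+O^*(\varepsilon)$ for a unique $v\in V$, which we call the *type* of $M$.

*Step 3: rank-one matrices of one type cannot move within $L$.* Let $x,y,x',y'$ all equal $v+O^*(\varepsilon)$ and have coordinate $0$ equal to 1. Put
$$G=xy^T-x'y'^T,\qquad \eta=\operatorname{dist}(G,L),\qquad \zeta=\max\{\|x-x'\|_\infty,\|y-y'\|_\infty\}.$$
We claim that
$$\zeta=O^*(\eta). \tag{8}$$

We have $G=O^*(\zeta)$. Applying (7) to the projection of $G$ onto $L$ shows that every test has value $O^*(\varepsilon\zeta+\eta)$ at $G$. Moreover,
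$$G_{a0}=x_a-x'_a,\qquad G_{0a}=y_a-y'_a,\qquad G_{aa}=G_{a0}\,y_a+x'_a\,G_{0a}.$$
By (T1), $G_{0a}=G_{a0}+O^*(\varepsilon\zeta+\eta)$. For Boolean $a$ it follows that
$$G_{aa}-G_{a0}=(2v_a-1)G_{a0}+O^*(\varepsilon\zeta+\eta).$$
Since $2v_a-1=\pm1$, (T2) gives $G_{a0}=O^*(\varepsilon\zeta+\eta)$. For $a\in\{p,q\}$, (T4) gives the same bound. Hence $\zeta=O^*(\varepsilon\zeta+\eta)$, and (8) follows.

By (8) with $\eta=0$, the space $L$ contains at most one matrix in normal form of each type. It has a basis of $K$ rank-one matrices. Therefore *at most one of the $K+1$ types is missing from $L$*.

*Step 4: the error concentrates on the missing type.* Suppose that type $v$ occurs, with normal form $M_v=xy^T$. Since $M_v-Y_v\in L$,
$$\operatorname{dist}(M_v-Z_v,L)\le\|Y_v-Z_v\|\le2\varepsilon^2 .$$
Applying (8) with $x'=y'=v$ gives $x,y=v+O^*(\varepsilon^2)$. As $|v_p|,|v_q|\le\varepsilon$, we obtain
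$$(M_v-Z_v)_{pq}=x_py_q-v_pv_q=O^*(\varepsilon^3).$$
The matrix $M_v-Y_v\in L$ has norm $O^*(\varepsilon^2)$, so by (T3) its $(p,q)$ entry is also $O^*(\varepsilon^3)$. Consequently,
$$(Y_v-Z_v)_{pq}=O^*(\varepsilon^3)\qquad\text{for every type $v$ that occurs.} \tag{9}$$

By (1), the matrix $\sum_{i,j}(-1)^{i+j}Y_{g_{ij}}\in L$ has norm $O^*(\varepsilon^2)$. By (T3), its $(p,q)$ entry is $O^*(\varepsilon^3)$. Subtracting (1) gives
$$\sum_{i,j}(-1)^{i+j}\big(Y_{g_{ij}}-Z_{g_{ij}}\big)_{pq}=-\varepsilon^2+O^*(\varepsilon^3).$$
By (9), some grid point $g$ must be the unique missing type, and $|(Y_g-Z_g)_{pq}|\ge(1-O^*(\varepsilon))\,\varepsilon^2$. The same argument applies to the $(q,p)$ entry, with the same $g$. Hence $\|Y_g-Z_g\|\ge(1-O^*(\varepsilon))\|E\|$. ∎

**Proof of Theorem 1** For a vector $\nu$ of $d$ positive integers, let $J_\nu$ map $e_a$ to $1/\nu_a$ times the indicator of a block of $\nu_a^2$ positions. Different coordinates use disjoint blocks. Then $J_\nu$ is an isometric embedding, and $J_\nu\nu$ is the all-ones vector.

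*Features.* Let $\nu^0=(1/\varepsilon,\dots,1/\varepsilon,1,1)$ and $J'=J_{\nu^0}$. For a point $v=[z;i,j]$, the vector $J'v/\varepsilon$ is a 0/1 vector with $\|v\|^2/\varepsilon^2$ ones. Thus $\Delta_v=\varepsilon J'v/\|v\|^2$ is a probability vector that is uniform on its support.

The membership vectors will have the form $t_vJv/\varepsilon$, for an isometric embedding $J$ and weights $t_v$. The corresponding projective matrix is
$$\frac{t_v}{\|v\|^2}\,JZ_vJ'^T . \tag{10}$$

*Objects in setting (a).* Number the coordinates of $z$ so that $b^*=b_{12}$. Define two weightings $t^1,t^2$ of $V$. Both give weight $m+1$ to line points and weight 1 to all other points, with four exceptions. On $(b_{12},b_{34},b_{13},b_{24})$, let
$$t^1=(1,2,0,1),\qquad t^2=(0,1,1,2).$$
Since $b_{12}+b_{34}=b_{13}+b_{24}$, we have
$$\nu:=\varepsilon^{-1}\sum_vt^1_v\,v=\varepsilon^{-1}\sum_vt^2_v\,v .$$
This is a vector of positive, polynomially bounded integers. Take $J=J_\nu$. For either weighting, the vectors $t_vJv/\varepsilon$ are nonnegative and sum to the all-ones vector. Omitting the point of weight zero gives a solution with exactly $K$ clusters. These two solutions form $\mathcal E$.

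If an exact cover exists, weight $V^*$ as follows. Each $g^*_{ij}$ has weight 1. Each $\ell_{ki}$ has weight $m+1-\sum_j\lambda^{ij}_k\ge1$. All other points keep their weight in $t^2$. Since $g^*_{ij}-g_{ij}=\sum_k\lambda^{ij}_k\ell_{ki}$, the weighted sum is again $\varepsilon\nu$. We obtain a valid solution with $K$ clusters whose span is $JL^*J'^T$.

*Objects in setting (b).* Take $J=J_{\nu^0}$. For each $v\in V$, form a solution containing the hard cluster $(Jv/\varepsilon,\Delta_v)$. At least $\varepsilon^{-2}\ge K$ objects remain. Split them into $K-1$ nonempty *background* clusters, each uniform on all features.

The background matrices of all solutions have total squared norm at most $(K+1)|\mathcal D|/|\mathcal F|$. We make this small by adding features on which every $\Delta_v$ vanishes, that is, by padding $J'$ with zero rows.

*A common objective.* Put
$$\Psi(L)=\sum_{v\in V}W_v\operatorname{dist}\big(JZ_vJ'^T,L\big)^2,\qquad W_v=n_v/\|v\|^4 .$$
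By (10), the following choices of $n_v$ relate $\Psi$ to the losses.

- In (a) with $\Phi_F$, take $n_v=(t^1_v)^2+(t^2_v)^2$. Then $\Psi=\Phi_F$.
- In (a) with $\Phi_T$, let $n_v$ count the solutions that use $v$. Then $\Psi=\sum_js(X_j,\cdot)$.
- In (b), take $n_v=1$. Then $\Psi$ is $\Phi_F$ without the background terms.

Grid points have squared norms between $2\omega+3$ and $2\omega+3+2\varepsilon^2$, the largest being that of $g_{11}$. Line points have squared norm at most $\omega+4$, and base points have squared norm 3. Note that $\omega\ge4$. In all three cases, $W:=W_{g_{11}}$ is therefore the least weight, and
$$\sum_{i,j}W_{g_{ij}}\le(m^2+1)W,\qquad W_{b^*}=1/9\le\omega^2W .$$
Set
$$H=W\|E\|^2,\qquad \theta=H\,(m^2+\omega^2+2)/m^4 .$$
In (b), add enough features to make the background total at most $H/m^4$. The whole construction has polynomial size.

*If an exact cover exists,* Lemma 3 gives
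$$\Psi(JL^*J'^T)\le H\,(m^2+1+\omega^2)/m^4 .$$
The loss of this space is then at most $\theta$. For $\Phi_T$ this uses Proposition 1, and in (b) it uses the bound on the background.

*If no exact cover exists,* let $L$ be $K$-generated. The map $M\mapsto J^TMJ'$ increases neither ranks nor norms, and it sends $JZ_vJ'^T$ to $Z_v$. Lemma 4, applied to $J^TLJ'$, gives
$$\Psi(L)\ge(1-O^*(\varepsilon))H .$$
This bounds $\Phi_F(L)$ from below. For the Tanimoto loss, either $\Phi_T(L)>H$, or every $s(X_j,L)$ is at most $9H/8$. In the latter case, Proposition 1 gives $\Psi(L)\le(1+H)\Phi_T(L)$, where $H\le2\varepsilon^4$. In every case,
$$\frac{\mathrm{OPT}}{\theta}\ge(1-O^*(\varepsilon))\,\frac{m^4}{m^2+\omega^2+2}\ge m^2-\omega^2-3 .$$
Finally,
$$K-(m^2-\omega^2-3)=2m|I|+\binom n2+\omega^2+2\le4mn<m^{1+2\delta}\le K^{1/2+\delta}. \qquad ∎$$

**Proof of Corollary 1** Use setting (a) with an arbitrarily large instance that has no exact cover. By (1), the matrices $Z_{g_{ij}}-(-1)^{i+j}E/m^2$ are linearly dependent. Together with the matrices of the line and base points, they span at most $K$ dimensions. The image of this span under $M\mapsto JMJ'^T$ has $\Phi_F\le H(m^2+1)/m^4\le\theta$. Hence $\tau\le\theta$, while $\mathrm{OPT}>(K-K^{1/2+\delta})\,\theta$. ∎

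### A.3 Proofs of the upper bounds

**Proof of Theorem 2** If the algorithm stops in line 1, its loss is zero. Otherwise, let $L^\circ$ be any subspace of dimension at most $K$. Put
$$\phi=\Phi_T(L^\circ),\qquad s^\circ_j=s(X_j,L^\circ),\qquad \bar\tau=\sum_{i>K}\sigma_i .$$
Proposition 1 gives
$$\bar\tau\le\sum_js^\circ_j\le\tfrac98\phi . \tag{11}$$
Since $\Phi_T(L)\le\sum_js(X_j,L)$, it suffices to bound this sum for $L_1$ or for $L_2$. If $\rho\le\phi$, Fact 1 bounds it by $(K+1)\phi$ for $L_1$. Assume from now on that $\rho>\phi$.

By (11), every unit vector $u\perp L^\circ$ satisfies $u^T(\mathrm{Id}+B/\rho)u\le1+9/8<4$. The Cauchy–Schwarz inequality gives $\langle u,x_j\rangle^2\le4\xi_j$, and so $s^\circ_j\le4\xi_j$. Proposition 1 now yields
$$\sum_j\frac{s^\circ_j}{1+\xi_j}\le\phi .$$
Put $a_j=s(X_j,L_2)/(1+\xi_j)\in[0,1]$. By Fact 1, $\sum_ja_j\le(K+1)\phi$. Hence
$$\sum_js(X_j,L_2)=\sum_ja_j+\sum_j\xi_ja_j\le(K+1)\phi+\Big(\sum_j\xi_j^2\Big)^{1/2}\sqrt{(K+1)\phi}. \tag{12}$$

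It remains to bound $\sum_j\xi_j^2$. Let $\beta_i=\sigma_i/(\sigma_i+\rho)$. Since the $x_j$ are unit vectors,
$$\sum_j\xi_j^2\le\operatorname{tr}\big(B(\mathrm{Id}+B/\rho)^{-2}\big)=\rho\sum_i\beta_i(1-\beta_i).$$
A sum of independent Bernoulli variables with parameters $\beta_i$ takes the value $k$ with probability proportional to $\mathbb S_k(\sigma)/\rho^k$. This sequence is log-concave by Newton's inequalities. By the choice of $\rho$, its terms at $K$ and $K+1$ are equal and positive. Thus $K+1$ is a mode.

Darroch (1964) proved that every mode of such a sum is within 1 of its mean. Therefore $\sum_i\beta_i\ge K$, which gives
$$\sum_{i\le K}(1-\beta_i)\le\sum_{i>K}\beta_i\le\bar\tau/\rho .$$
It follows that $\sum_j\xi_j^2\le2\bar\tau\le\frac94\phi$. Substitute this into (12) and take the infimum over $L^\circ$. ∎

**Proof of Proposition 2** The clusters of a hard solution are disjoint, so their normalized matrices are orthonormal. Let $P_i$ be the rank-$K$ orthogonal projector onto the span of solution $i$. For a $K$-dimensional space $L'$ with projector $P$,
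$$\sum_js(X_j,L')=\sum_i\big(K-\operatorname{tr}PP_i\big)=\tfrac12\sum_i\|P-P_i\|^2 .$$
Let $\bar P$ be the mean of the $P_i$. The average of the last expression over the choices $P=P_l$ equals $\sum_i\|P_i-\bar P\|^2$.

Take any $K$-generated space. Enlarge it, if necessary, to a space $L'$ of dimension $K$, which does not increase its loss. With $P$ its projector,
$$\Phi_T(L)\le\sum_i\|P_i-\bar P\|^2\le\sum_i\|P_i-P\|^2=2\sum_js(X_j,L')\le\tfrac94\Phi_T(L'). \qquad ∎$$

## References

Biagioni, D. J., Beylkin, D., & Beylkin, G. (2015). Randomized interpolative decomposition of separated representations. *Journal of Computational Physics*, 281, 116–134.

Buss, J. F., Frandsen, G. S., & Shallit, J. O. (1999). The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58(3), 572–596.

Çivril, A. (2014). Column subset selection problem is UG-hard. *Journal of Computer and System Sciences*, 80(4), 849–859.

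Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35(3), 1317–1321.

de Silva, V., & Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3), 1084–1127.

Deshpande, A., & Rademacher, L. (2010). Efficient volume sampling for row/column subset selection. In *Proc. FOCS* (pp. 329–338).

Deshpande, A., Rademacher, L., Vempala, S., & Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 225–247.

Domeniconi, C., Gunopulos, D., Ma, S., Yan, B., Al-Razgan, M., & Papadopoulos, D. (2007). Locally adaptive metrics for clustering high dimensional data. *Data Mining and Knowledge Discovery*, 14(1), 63–97.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. San Francisco: Freeman.

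Gionis, A., Mannila, H., & Tsaparas, P. (2007). Clustering aggregation. *ACM Transactions on Knowledge Discovery from Data*, 1(1), 4.

Gullo, F., Domeniconi, C., & Tagarelli, A. (2009). Projective clustering ensembles. In *Proc. ICDM* (pp. 794–799).

Gullo, F., Domeniconi, C., & Tagarelli, A. (2011). Advancing data clustering via projective clustering ensembles. In *Proc. SIGMOD* (pp. 733–744).

Gullo, F., Domeniconi, C., & Tagarelli, A. (2013). Projective clustering ensembles. *Data Mining and Knowledge Discovery*, 26(3), 452–511.

Gullo, F., Domeniconi, C., & Tagarelli, A. (2015). Metacluster-based projective clustering ensembles. *Machine Learning*, 98, 181–216. Published online in 2013.

Guruswami, V., & Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *Proc. SODA*. arXiv:1104.1732.

Håstad, J. (1990). Tensor rank is NP-complete. *Journal of Algorithms*, 11(4), 644–654.

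Hillar, C. J., & Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM*, 60(6), 45.

Jia, Y., Liu, H., Hou, J., & Zhang, Q. (2021). Clustering ensemble meets low-rank tensor approximation. In *Proc. AAAI*.

Jiang, T., & Sidiropoulos, N. D. (2004). Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. *IEEE Transactions on Signal Processing*, 52(9), 2625–2636.

Kolda, T. G., & Bader, B. W. (2009). Tensor decompositions and applications. *SIAM Review*, 51(3), 455–500.

Lovász, L., & Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1(2), 166–190.

Shitov, Y. (2021). Column subset selection is NP-complete. *Linear Algebra and its Applications*, 610, 52–58.

Song, Z., Woodruff, D. P., & Zhong, P. (2019). Relative error tensor low rank approximation. In *Proc. SODA*. arXiv:1704.08246.

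Strehl, A., & Ghosh, J. (2002). Cluster ensembles—a knowledge reuse framework for combining multiple partitions. *Journal of Machine Learning Research*, 3, 583–617.
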